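\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\so}{\sigma_{\rm obs}}
\newcommand{\sk}{\sigma_{\rm kin}}

\begin{document}
\title{Inference of dissipation in partially observed linear systems: the exact range and the least dissipative model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A scalar Gaussian signal is symmetric under time reversal even when the linear system that produces it is far from equilibrium. We replace this ``no-go'' theorem by an exact description of the entropy production rates compatible with the data, for any number of observed and hidden variables. If hidden variables may be odd under time reversal, these rates form a half-line that starts at the Kullback--Leibler irreversibility of the signal. If the system is overdamped, they form a half-line that starts at a value $\sigma_*$, which can be positive for a scalar signal. This value is attained by a unique model of minimal dimension, and no number of additional hidden variables lowers it. The optimal model solves a geodesically convex problem and is characterized by one commutator equation. We also prove that $\sigma_*$ is lower semicontinuous with no restriction on the hidden dimension, so that it can be certified from finite samples. Explicit solutions show that the most recent bound based on short-time correlations can miss $\sigma_*$ by an arbitrarily large factor, or vanish when $\sigma_*>0$.
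\end{abstract}
\maketitle

\section{Introduction}

An experiment rarely records the whole state of a system. It provides a signal $y(t)$, with one or a few components, generated by a dynamics whose other variables are hidden and whose dimension is unknown. Many models then explain the data equally well, and a property can be inferred only to the extent that these models agree about it. For the entropy production rate $\sigma$, the object to determine is therefore the set of its values over all models that reproduce the signal.

Lucente, Baldassarri, Puglisi, Vulpiani and Viale~\cite{Lucente} studied inference of this kind for linear Langevin systems. Their ``no-go'' theorem states that, without a response experiment, a scalar signal from such a system cannot be distinguished from an equilibrium one. The reason is that a stationary scalar Gaussian process is invariant under time reversal~\cite{Weiss}. The theorem leaves two questions open. If several variables are observed, can one infer more than the irreversibility visible in their paths? And if the system is known to be overdamped, in which case some scalar signals do exclude equilibrium, how much dissipation do the data force?

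We answer both questions within the class of linear models. The answer to the first is no: every signal has a finite-dimensional model that dissipates exactly its visible irreversibility. For the second, we solve the minimization of $\sigma$ over overdamped models of all dimensions. The minimum is the best lower bound that any method of data analysis can give for these systems.

Section~\ref{example} works out the Brownian gyrator. Section~\ref{nogo} states the two general theorems on the range of $\sigma$. Section~\ref{wayout} shows how the overdamped minimum is computed and certified from data, and gives explicit solutions. Conclusions are in Section~\ref{conclusions}. Appendix~\ref{appEP} collects properties of the entropy production, and Appendices~\ref{appOdd}--\ref{appExplicit} contain the proofs.

\subsection{Brief review of related results}

The no-go theorem was rederived for generalized Langevin equations by Netz~\cite{Netz}. In system theory, Anderson and Kailath~\cite{AK} constructed reversible Markov models, with odd variables, for reversible signals. This is the zero-dissipation case of our Theorem~\ref{thmOdd}. With several channels, the irreversibility of the observed paths is a known lower bound on $\sigma$ and has a spectral expression~\cite{Seara}; see~\cite{Bi} for a recent cross-spectral test. Refs.~\cite{Funo,DK} compare Markovian embeddings of a given generalized Langevin equation. There the equation is known, whereas here only the law of the signal is.

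For overdamped dynamics, lower bounds have been derived from correlation times and power spectra~\cite{DGS,Dechant} and from other features of correlation functions~\cite{Raux}. The results closest to ours are those of Di Terlizzi~\cite{DT} and of Baiesi and Di Terlizzi~\cite{BDT}. For a Gaussian signal with symmetric correlation matrix $C(t)$, the bound of~\cite{BDT} is $\sigma\ge\max(\sk,0)$, where
\begin{equation}\label{kin}
\sk=\tr\big[\dot C(0)^{-1}\ddot C(0)\big]-\tr\big[\dot C(0)\,C(0)^{-1}\big]
\end{equation}
and derivatives are taken from the right. These bounds also hold for nonlinear forces, but they do not identify the least dissipation compatible with a signal.

Minimization over compatible hidden models has been studied mainly for jump processes~\cite{SD,Ehrich}. Aznagulov~\cite{Aznagulov} proved attainment and lower semicontinuity at a fixed number of states, together with a floor valid in all dimensions. That work gives an example where additional states lower the cost, and it leaves attainment and semicontinuity open when the dimension is unrestricted. We settle the corresponding questions for linear diffusions.

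Several of our tools come from system theory. We use minimal realizations and the positive real lemma~\cite{AV}. The equilibrium criterion for overdamped models, and the existence of realizations with a signature symmetry, are classical~\cite{Willems}. Convexity and gradient flows along similarity orbits go back to Kempf and Ness~\cite{KN} and were applied to balanced realizations by Helmke and Moore~\cite{HM}. What we add is that the entropy production decreases under reduction of the state space and is strictly convex on the remaining orbit.

\section{A first example: the Brownian gyrator}
\label{example}

Consider two overdamped variables, of which the first is observed. In coordinates with unit stationary covariance, the dynamics is $\dot x+Ax=\sqrt{2D}\,\xi$, with
\[
A=\begin{pmatrix}a&u+g\\u-g&\delta\end{pmatrix},\qquad
D=\begin{pmatrix}a&u\\u&\delta\end{pmatrix}>0 .
\]
The correlation function of $y=x_1$ and the entropy production are given by
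\[
\int_0^\infty e^{-st}C(t)\,dt=\frac{1}{s+a+k/(s+\delta)},\qquad
\sigma=\frac{(k+u^2)(a+\delta)}{a\delta-u^2},\qquad k=g^2-u^2 .
\]
Suppose $k\ne0$. The data fix $a$, $\delta$ and $k$, but leave $u$ free in the range $\max(-k,0)\le u^2<a\delta$. Hence $\sigma$ takes exactly the values
\begin{equation}\label{gyr}
\max(k,0)\Big(\frac1a+\frac1\delta\Big)\le\sigma<\infty .
\end{equation}

When $k<0$, the function $C$ is a sum of two positive exponentials and an equilibrium gyrator reproduces it, as in the example of~\cite{Lucente}. When $k>0$, no equilibrium gyrator does, although the signal is still reversible. Parity matters here: the model with $k>0$ and $u=0$ is at equilibrium if $x_2$ is declared odd under time reversal.

This computation does not exclude that a third hidden variable, or a thousand, could lower the cost below~\eqref{gyr}. For more complicated signals it does not even show that a cheapest model exists.

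\section{A sharp ``no-go'' theorem for linear systems}
\label{nogo}

A \emph{linear model} is a stationary process
\begin{equation}\label{model}
\dot x+Ax=G\xi,\qquad y=E^Tx,\qquad x\in\R^N,\quad y\in\R^d .
\end{equation}
Here $\xi$ is standard white noise, the eigenvalues of $A$ have positive real parts, and the covariance $P$ of $x$ is nonsingular. The diffusion matrix $D=GG^T/2$ may be singular, as it is for positions and velocities. The parities of $x$ and $y$ are diagonal sign matrices $\Theta$ and $\theta$ with $E^T\Theta=\theta E^T$. The entropy production $\sigma\in[0,\infty]$ is the Kullback--Leibler divergence per unit time between the laws of $x(t)$ and $\Theta x(-t)$.

All the information in the signal is contained in $C(t)=\langle y(t)y(0)^T\rangle$, or in the rational spectrum $S(\omega)=\int C(t)e^{-i\omega t}dt$. We always assume that $C$ comes from some linear model and that $\det S\not\equiv0$. The second assumption holds for every nonzero scalar signal. A \emph{model of $C$} is any linear model, of any dimension, with the given $C$ and $\theta$.

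The reversed signal has spectrum $\check S(\omega)=\theta S(-\omega)\theta$, and the visible irreversibility is~\cite{Seara}
\begin{equation}\label{obs}
\so=\frac1{4\pi}\int_{-\infty}^{\infty}\tr\big[\check S(\omega)^{-1}S(\omega)-I\big]\,d\omega .
\end{equation}

\begin{theorem}[Hidden variables of either parity]\label{thmOdd}
The finite values of $\sigma$ over all models of $C$ form exactly the set $[\so,\infty)$, which is empty if $\so=\infty$.
\end{theorem}

For $d=1$ we have $\so=0$, and we recover the no-go theorem of~\cite{Lucente}. For any $d$, the theorem says that no statistic of the signal can improve on~\eqref{obs}. The proof, in Appendix~\ref{appOdd}, constructs a Markov model whose state consists of filtered versions of the signal itself.

A model is \emph{overdamped} if $\Theta=I$, and hence $\theta=I$. Let $n$ be the smallest size of a matrix $A_0$ for which $C(t)=c^Te^{-tA_0}b$ for $t\ge0$. For a scalar signal, $n$ counts the exponentials in $C$ with multiplicity. One has $n\ge d$, with equality exactly when $y$ is Markovian. Call $C$ \emph{regular} if $S(\omega)$ is positive definite for all real $\omega$ and so is $\lim_{\omega\to\infty}\omega^2S(\omega)$.

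\begin{theorem}[Overdamped systems]\label{thmEven}
Let $\theta=I$. If $C$ is not regular, every overdamped model of $C$ has $\sigma=\infty$, and we set $\sigma_*(C)=\infty$. If $C$ is regular, the following hold.
\begin{enumerate}
\item[(a)] The entropy production attains a finite minimum $\sigma_*(C)$ over the overdamped models of $C$ of all dimensions.
\item[(b)] Up to a linear change of variables, exactly one model with $n$ variables attains it. Every other minimizer consists of this \emph{optimal model} and an independent, unobserved system at equilibrium.
\item[(c)] The finite values of $\sigma$ over overdamped models of $C$ form exactly the set $[\sigma_*,\infty)$. If $n>d$, each of these values is taken by a model with $n$ variables.
\end{enumerate}
\end{theorem}

In particular, the threshold~\eqref{gyr} holds for any number of hidden variables. Part (c) strengthens the negative side of the no-go theorem: for a non-Markovian signal, even exact knowledge of the dimension gives no upper bound on $\sigma$.

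The proof is in Appendix~\ref{appEven} and rests on one identity. Write $X_s$ and $X_a$ for the symmetric and antisymmetric parts of a real matrix $X$. In coordinates with $P=I$, an overdamped model is a pair $(A,E)$ with $D=A_s$ and $C(t)=E^Te^{-tA}E$. Its entropy production is finite exactly when $A_s>0$, and we then call $A$ \emph{admissible}. The identity is
\begin{equation}\label{key}
\sigma(A)=\tr M-\tr A,\qquad M=(B_s)^{-1},\quad B=A^{-1}.
\end{equation}
A Schur complement then shows that removing redundant variables never increases $\sigma$. The models that remain are related by $A\mapsto e^{-H}Ae^{H}$, with $H$ symmetric and $HE=0$. Along these curves, \eqref{key} is strictly convex.

\section{A way out: computing and certifying the minimum}
\label{wayout}

Let $\Pi$ be the orthogonal projector onto the hidden directions $\ker E^T$, and define the symmetric matrix
\begin{equation}\label{Gamma}
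\Gamma(A)=\Pi\,[M^2,B_a]\,\Pi .
\end{equation}
Call $(A,E)$ \emph{connected} if no proper subspace containing $\Ran E$ is invariant under both $A$ and $A^T$. This means that no independent unobserved subsystem can be split off.

\begin{theorem}[Optimality condition]\label{thmCert}
Let $(A,E)$ be an admissible model of $C$.
\begin{enumerate}
\item[(a)] It is the optimal model if and only if it is connected and $\Gamma(A)=0$.
\item[(b)] If it has $n$ variables, the flow $dA/d\tau=[A,\Gamma(A)]$ at fixed $E$ exists for all $\tau\ge0$ and preserves $C$. Along this flow $\sigma$ decreases to $\sigma_*$ exponentially fast.
\end{enumerate}
\end{theorem}

A starting point for the flow is obtained by solving a linear matrix inequality (Appendix~\ref{appEven}). Thus $\sigma_*$ can be computed from $C$, and there are no spurious local minima.

Measured correlations are never exact. One must therefore exclude that a very large model reproduces $C$ almost perfectly at a much lower cost.

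\begin{theorem}[Stability in all dimensions]\label{thmStab}
Let $\theta=I$, and let $\mathcal T\subset[0,\infty)$ contain $0$ and have an accumulation point in $(0,\infty)$. Consider overdamped models of arbitrary dimensions, with correlation functions $C_k$ and entropy productions $\sigma_k$. If $C_k(t)\to C(t)$ for every $t\in\mathcal T$, then
\[
\liminf_{k\to\infty}\sigma_k\ge\sigma_*(C).
\]
\end{theorem}

This gives a statistical procedure that needs no knowledge of $n$ or $N$. Fix a sequence $t_1=0,t_2,\dots$ dense in a time window $[0,t_{\max}]$, and take $m\ge2$ independent stationary records. For each variable $y_\alpha(t_l)\pm y_\beta(0)$ with $l\le m$ and $\alpha,\beta\le d$, compute the empirical mean square $\hat v$. Accept an overdamped model if all the corresponding variances $v$ satisfy $|\hat v-v|\le m^{-1/3}v$. Let $\hat\sigma_m$ be the infimum of $\sigma$ over the accepted models.

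\begin{corollary}\label{corStat}
For data from any overdamped linear model,
\[
\Pr\big(\hat\sigma_m\le\sigma_*(C)\big)\ge1-4d^2m\,e^{-m^{1/3}/8},
\]
and $\hat\sigma_m\to\sigma_*(C)$ almost surely.
\end{corollary}

No valid lower confidence bound can converge to a larger value, because the optimal model generates data with the same law.

\subsection{The method at work: explicit solutions}

Suppose that $C(t)=C(t)^T$, which is automatic for $d=1$. Let $n_+$ and $n_-$ be the numbers of positive and negative squares of the kernel $C(t+t')$, $t,t'\ge0$. For a scalar sum of distinct exponentials, each real exponential counts towards $n_+$ or $n_-$ according to the sign of its amplitude. Each complex-conjugate pair counts once towards both.

\begin{proposition}\label{propExp}
Let $C$ be regular and symmetric. In suitable orthonormal coordinates the optimal model is
\begin{equation}\label{Jform}
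A=\begin{pmatrix}D_+&K\\-K^T&D_-\end{pmatrix},\qquad E=\begin{pmatrix}E_+\\0\end{pmatrix},
\end{equation}
with positive definite blocks $D_\pm$ of sizes $n_\pm$. In particular, $\sigma_*=0$ if and only if $n_-=0$. Moreover:
\begin{enumerate}
\item[(a)] If $n_+=d$, then
\begin{equation}\label{closed}
\sigma_*=\tr\Big[C(0)\Big(\int_0^\infty C(t)\,dt\Big)^{-1}\Big]+\tr\big[\dot C(0)^{-1}\ddot C(0)\big].
\end{equation}
\item[(b)] If $d=1$, the optimal model can be written as
\begin{equation}\label{cauchy}
A^{-1}=\begin{pmatrix}\diag(1/m_i)&Y\\-Y^T&\diag(1/m'_j)\end{pmatrix},\qquad
E=\begin{pmatrix}e\\0\end{pmatrix},\qquad
(m_i^2-m_j'^2)Y_{ij}=e_iw_j ,
\end{equation}
and $\sigma_*=\sum_im_i+\sum_jm'_j-\tr A$. Conversely, for any pairwise distinct positive numbers $m_i,m_j'$ and any nonzero $e_i,w_j$, the model~\eqref{cauchy} is optimal for its own correlation function.
\item[(c)] Let $C(t)=\sum_ia_ie^{-\lambda_it}-\epsilon\sum_jb_je^{-\mu_jt}$, with $a_i,b_j>0$ and pairwise distinct positive rates. As $\epsilon\downarrow0$,
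\begin{equation}\label{weak}
\sigma_*=\epsilon\sum_jb_j\Big[\sum_i\frac{a_i\lambda_i\mu_j}{(\lambda_i+\mu_j)(\lambda_i-\mu_j)^2}\Big]^{-1}+O(\epsilon^2).
\end{equation}
\end{enumerate}
\end{proposition}

The model~\eqref{Jform} would be at equilibrium if its last $n_-$ variables were odd. In this sense the cheapest overdamped explanation of a reversible signal imitates an equilibrium system with inertia.

For the two-exponential correlations $C=c_+e^{-l_+t}+c_-e^{-l_-t}$ of~\cite{Lucente}, with real amplitudes and rates, we obtain
\[
\sigma_*=\frac{\max(-c_+c_-,0)\,(l_++l_-)(l_+-l_-)^2}{(c_+l_-+c_-l_+)(c_+l_++c_-l_-)} .
\]
For $C=e^{-\gamma t}\cos\Omega t$ we obtain $\sigma_*=2\Omega^2/\gamma$.

These results can be compared with~\eqref{kin}. For the gyrator with $k>0$ one finds $\sk=k/a$, so the ratio $\sigma_*/\sk=1+a/\delta$ is unbounded. For example, $C=5e^{-3t}-e^{-t}$ has $\sigma_*=20/7$ and $\sk=5/14$. In case (c) with at least two positive exponentials, $C(0)\ddot C(0)>\dot C(0)^2$ for small $\epsilon$. Then $\sk<0$ and $\so=0$, so neither bound detects any dissipation, while~\eqref{weak} is positive.

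\section{Conclusions}
\label{conclusions}

The entropy productions compatible with a partially observed linear system form a half-line, and we have identified its endpoint. With hidden variables of unknown parity, the endpoint is the irreversibility of the signal. For overdamped systems, it is the dissipation of a unique model of minimal dimension. This second endpoint is computable from the correlation function, and it remains the correct threshold when the correlation function is known only approximately.

Linearity of the whole system is an assumption, as it is in~\cite{Lucente}. We do not claim that $\sigma_*$ bounds the dissipation of nonlinear hidden dynamics with the same Gaussian output. We have also not determined the rate of convergence in Corollary~\ref{corStat}.

\appendix

\section{Entropy production}
\label{appEP}

The first lemma and the first formula in Lemma~\ref{lemBasic}(i) are standard; see, e.g., \cite{GL} for the overdamped case. Put $\check A=\Theta PA^TP^{-1}\Theta$ and $\check D=\Theta D\Theta$. Comparing correlation functions shows that $\Theta x(-t)$ is the stationary linear process with drift matrix $\check A$, diffusion matrix $\check D$ and covariance $\Theta P\Theta$.

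\begin{lemma}\label{lemGir}
One has $\sigma<\infty$ if and only if $\check D=D$ and $w^T\check A=w^TA$ for all $w\in\ker D$. In that case, choose $G$ of full column rank and write $\check A=A+GL$. Then $\sigma=\frac12\tr(LPL^T)$.
\end{lemma}

\begin{proof}
If $\check D\neq D$, the quadratic variations differ and the two path laws are mutually singular. Suppose $\check D=D$ and $Dw=0$. Then $w^Tx$ is differentiable, with derivative $-w^TAx$ under one law and $-w^T\check Ax$ under the other. Absolute continuity forces $w^T(A-\check A)x(0)=0$ almost surely, and $P>0$ gives the stated condition.

Conversely, under the two conditions, Girsanov's theorem gives the divergence on $[0,T]$ as $\frac T2\langle|Lx|^2\rangle$ plus a finite constant from the initial laws.
\end{proof}

Now take $\Theta=P=I$ and write $A=D+Q$ with $Q=A_a$. Then $\check A=A^T$, and the condition of Lemma~\ref{lemGir} reads $\ker D\subset\ker Q$. Since $A$ is invertible, this is equivalent to $D>0$. Conversely, every admissible matrix defines an overdamped model with $P=I$. For any real square matrix, define
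\[
\Sigma(A)=\sup_X\,\big[2\tr(X^TA_a)-\tr(X^TA_sX)\big].
\]

\begin{lemma}\label{lemBasic}
Let $A$ be admissible.
\begin{enumerate}
\item[(i)] $\sigma(A)=\tr(Q^TD^{-1}Q)=\Sigma(A)$, and~\eqref{key} holds.
\item[(ii)] If $A$ is block triangular with diagonal blocks $A_1,A_2$, then $\sigma(A)\ge\sigma(A_1)+\sigma(A_2)$. Equality holds only if $A$ is block diagonal.
\item[(iii)] If $D_1$ is symmetric and positive semidefinite, and $V$ is a possibly rectangular matrix with $\|V\|\le1$, then $\Sigma(V^T(A+D_1)V)\le\sigma(A)$.
\end{enumerate}
In addition:
\begin{enumerate}
\item[(iv)] $\Sigma$ is lower semicontinuous, and an invertible matrix with finite $\Sigma$ is admissible.
\item[(v)] Consider a sequence of admissible $n\times n$ matrices with $\sigma\le\bar\sigma$, whose characteristic polynomials converge to that of an invertible matrix. Some subsequence converges to an admissible matrix with $\sigma\le\bar\sigma$.
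\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $G=\sqrt{2D}$ and $L=-2G^{-1}Q$ in Lemma~\ref{lemGir}. The supremum defining $\Sigma$ is attained at $X=D^{-1}Q$. Finally $B_s=A^{-1}DA^{-T}$, so
\[
M=A^TD^{-1}A=D+Q^TD^{-1}Q .
\]

(ii) The blocks $A_i$ are admissible. The matrix $B$ is block triangular with diagonal blocks $A_i^{-1}$, so $B_s$ has diagonal blocks $(A_i^{-1})_s$. By the Schur complement formula, $M_{ii}\ge((A_i^{-1})_s)^{-1}$. The traces are equal only if the off-diagonal block of $B_s$ vanishes, that is, only if $A$ is block diagonal. Now use~\eqref{key}.

(iii) For every $X$, the expression to be maximized is at most
\[
2\tr\big[(VX)^TQV\big]-\tr\big[(VX)^TD(VX)\big]\le\tr(V^TQ^TD^{-1}QV)\le\sigma(A).
\]

(iv) $\Sigma$ is a supremum of continuous functions. If it is finite, then $A_s\ge0$ and $\ker A_s\subset\ker A_a$. Hence $\ker A_s\subset\ker A=\{0\}$.

(v) We have $\|D\|\le\tr A$ and $\tr Q^TQ\le\|D\|\bar\sigma$, so the sequence is bounded. Any limit point is invertible, and (iv) applies.
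\end{proof}

\section{Hidden variables of either parity}
\label{appOdd}

We prove Theorem~\ref{thmOdd}. A star denotes the conjugate transpose. Identities involving $S^{-1}$ are understood away from finitely many frequencies.

\subsection{The lower bound and a case of equality}

Take a model with $\sigma<\infty$, and let $G$ have full column rank $r$. With $s=i\omega$, put
\[
W=E^T(s+A)^{-1}G,\qquad \check W=E^T(s+\check A)^{-1}G,\qquad Z=L(s+A)^{-1}G .
\]
Then $S=WW^*$ and $\check S=\check W\check W^*$. From $\check A=A+GL$ we get $W=\check W(I+Z)$. Since $\check A$ is similar to $A^T$,
\[
\det(I+Z)=\frac{\det(s+\check A)}{\det(s+A)}=1,\qquad
\int\operatorname{Re}\tr Z\,d\omega=\pi\tr(LG)=\pi\tr(\check A-A)=0 .
\]

Let $X=(I+Z)(I+Z)^*$ and $\phi(x)=x-1-\log x$. The function $\phi$ is convex and nonnegative. The last two identities and Parseval's formula give
\[
\frac1{4\pi}\int\tr\phi(X)\,d\omega=\frac1{4\pi}\int\tr(ZZ^*)\,d\omega=\tfrac12\tr(LPL^T)=\sigma .
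\]
The matrix $V=\check S^{-1/2}\check W$ satisfies $VV^*=I_d$ and $VXV^*=\check S^{-1/2}S\check S^{-1/2}$. As $\det\check S=\det S$, the integrand of~\eqref{obs} equals $\tr\phi(VXV^*)$. Jensen's inequality, applied in an eigenbasis of $VXV^*$, gives
\[
\tr\phi(VXV^*)\le\tr V\phi(X)V^*\le\tr\phi(X).
\]
Hence $\so\le\sigma$. If $r=d$, then $V$ is unitary and $\sigma=\so$. It remains to construct a model with $r=d$ and finite $\sigma$.

\subsection{Construction of the model}

Assume $\so<\infty$. The integrand of~\eqref{obs} is rational, nonnegative and integrable. It is therefore bounded and tends to zero at infinity. Consequently the eigenvalues of $\check S^{-1}S$ stay in a compact subset of $(0,\infty)$, and they tend to $1$ as $|\omega|\to\infty$.

The entries of $S$ are real rational functions of $s=i\omega$. Choose a nonzero real even polynomial $q(s)$ such that $\Phi=q^2S^{-1}$ is a polynomial matrix. We use the spectral factorization theorem~\cite{Youla}: a real polynomial matrix with $\Phi(-s)^T=\Phi(s)$, $\Phi(i\omega)\ge0$ and $\det\Phi\not\equiv0$ equals $\Lambda(-s)^T\Lambda(s)$, where $\Lambda$ is a square real polynomial matrix that is invertible for $\operatorname{Re}s>0$.

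Let $\mathcal X$ be the space of real polynomial row vectors $p(s)$ of length $d$ such that
\[
\int\frac{p\,S\,p^*}{q^2}\,d\omega=\int|p\Lambda^{-1}|^2\,d\omega<\infty .
\]
Equivalently, $p\Lambda^{-1}$ vanishes at infinity and has all its poles in $\operatorname{Re}s<0$. The space $\mathcal X$ has three properties:
\begin{itemize}
\item It is finite-dimensional, because $\deg p<\deg\Lambda$.
\item It contains the rows of $qI_d$, because $S$ is integrable.
\item It is invariant under the involution $p(s)\mapsto p(-s)\theta$. Indeed, this map replaces $S$ by $\check S$ in the integral, and the two spectra are comparable.
\end{itemize}

Choose a basis of $\mathcal X$ consisting of eigenvectors of the involution, and stack it into a matrix $\mathsf p(s)$. Then $\mathsf p(-s)\theta=\Theta\mathsf p(s)$ for a diagonal sign matrix $\Theta$. Put $F=\mathsf p\Lambda^{-1}$ and $G=\lim_{s\to\infty}sF(s)$. The rows of $s\mathsf p-G\Lambda=(sF-G)\Lambda$ belong to $\mathcal X$. Thus $sF-G=-AF$ for a real matrix $A$, that is,
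\[
F=(s+A)^{-1}G .
\]

The rows of $F$ are linearly independent. If $w^*A=\lambda w^*$ with $w\ne0$, then $w^*F=w^*G/(s+\lambda)$ is nonzero, so $\operatorname{Re}\lambda>0$. Also $P=\frac1{2\pi}\int FF^*d\omega>0$. Define $E$ by $E^T\mathsf p=qI_d$. Since $q$ is even, $E^T\Theta=\theta E^T$. The output spectrum is $E^TFF^*E=S$, so we have a model of $C$. The matrix $G$ has $d$ columns, and its rank is $d$ because $\det S\not\equiv0$.

We now check the conditions of Lemma~\ref{lemGir}. The spectrum of $x$ is $\mathsf pS\mathsf p^*/q^2$. That of $\Theta x(-t)$ is therefore
\[
\check S_x=\mathsf p\check S\mathsf p^*/q^2=F\Xi F^*,\qquad \Xi=\Lambda\check S\Lambda^*/q^2 .
\]
The Hermitian matrix $\Xi$ is similar to $S^{-1}\check S$, so $\Xi\to I$ at infinity. Hence
\[
2\check D=\lim_{\omega\to\infty}\omega^2\check S_x=GG^T=2D .
\]
If $w^TG=0$, then $w^T(s+A)F=0$, and so $w^T(s+A)\check S_x=0$. Also $w^T(s+\check A)\check S_x=0$, because $\check S_x$ is the spectrum of the process with matrices $\check A$ and $D$. Subtracting and integrating over $\omega$ gives $w^T(A-\check A)\Theta P\Theta=0$. Thus $\sigma<\infty$, and the previous subsection gives $\sigma=\so$.

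To obtain any larger value, append an independent, unobserved gyrator of Section~\ref{example} with $a=\delta=1$ and $u=0$. It adds $2g^2$ to $\sigma$. This proves Theorem~\ref{thmOdd}.

\section{Overdamped models}
\label{appEven}

We use two classical facts~\cite{AV}.

\emph{Minimal realizations.} A triple $(A,b,c)$ representing $C(t)=c^Te^{-tA}b$ has the minimal size $n$ if and only if the columns of the matrices $A^jb$ span the whole space, and so do those of $(A^T)^jc$. The number $n$ is the rank of the block Hankel matrix $(c^TA^{i+j}b)_{i,j\ge0}$. Two minimal triples are related by $(A,b,c^T)\mapsto(T^{-1}AT,T^{-1}b,c^TT)$ for an invertible $T$.

\emph{Positive real lemma.} Suppose the triple is minimal, the eigenvalues of $A$ have positive real parts, and $c^T(i\omega+A)^{-1}b$ has nonnegative Hermitian part for all real $\omega$. Then some $P>0$ satisfies $Pc=b$ and $AP+PA^T\ge0$.

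\subsection{Convexity}

\begin{lemma}\label{lemConv}
Let $A$ be admissible, let $H$ be real symmetric, and put $A_t=e^{-tH}Ae^{tH}$. The values of $t$ for which $A_t$ is admissible form an open interval. On this interval $f(t)=\sigma(A_t)$ is convex, and it diverges at any finite endpoint. If $[A,H]\ne0$, then $f''>0$ everywhere. Finally,
\begin{equation}\label{deriv}
f'(0)=-\tr\big(H[M^2,B_a]\big).
\end{equation}
\end{lemma}

\begin{proof}
For $z=t+iu$, put
\[
B(z)=e^{-zH}Be^{zH},\qquad X(t,u)=\tfrac12\big(B(z)+B(z)^*\big).
\]
Since $B(z)$ is holomorphic, $X$ is harmonic. Also $X(t,u)=e^{-iuH}X(t,0)e^{iuH}$, so the eigenvalues of $X$ do not depend on $u$. The matrix $A_t$ is admissible exactly when $X(t,0)=(A_t^{-1})_s>0$.

Suppose $X\ge\eta I$ with $\eta>0$ on two lines $t=t_1$ and $t=t_2$. For each vector $v$, the function $v^*Xv$ is harmonic and bounded in the strip between them. By the maximum principle, $X\ge\eta I$ throughout the strip. So the admissible values form an interval, which is clearly open.

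By~\eqref{key}, $f(t)=\tr X(t,u)^{-1}-\tr A$ for every $u$. This diverges at a finite endpoint, where $X$ becomes singular. Apply $\partial_t^2+\partial_u^2$ to both sides. Since $X$ is harmonic, the terms with second derivatives of $X$ cancel, leaving
\[
f''(t)=2\|X^{-1/2}(\partial_tX)X^{-1}\|_F^2+2\|X^{-1/2}(\partial_uX)X^{-1}\|_F^2 .
\]
Here $\|\cdot\|_F$ is the Frobenius norm. The right side vanishes only if $\partial_tX-i\partial_uX=B'(z)=e^{-zH}[B,H]e^{zH}$ vanishes, that is, only if $[A,H]=0$.

At the origin $\partial_tX=[B_a,H]$. Hence $f'(0)=-\tr(M^2[B_a,H])$, which is~\eqref{deriv}.
\end{proof}

If $HE=0$, then $(A_t,E)$ has the same correlation function as $(A,E)$, and $f'(0)=-\tr(H\Gamma(A))$. If in addition the model has $n$ variables and $H\ne0$, then $f''>0$. Indeed, $[A,H]=0$ would give $HA^jE=0$ for all $j$, and hence $H=0$.

\subsection{Proof of Theorem~\ref{thmEven}}

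\emph{Models with finite $\sigma$.} An admissible model has $S=2E^T(i\omega+A)^{-1}D(i\omega+A)^{-*}E$, with $D>0$ and $E$ of rank $d$. Hence $C$ is regular.

Conversely, let $C$ be regular, with a minimal triple $(A_0,b,c)$. For small $\eta\ge0$, let $S_\eta(\omega)$ be the sum of $c^T(i\omega+A_0-\eta)^{-1}b$ and its adjoint. The terms of order $1/\omega$ cancel, because $c^Tb=C(0)$ is symmetric. Therefore $(1+\omega^2)S_\eta(\omega)$ is jointly continuous in $\eta$ and $\omega\in[-\infty,\infty]$. It is positive definite at $\eta=0$, hence also for some $\eta>0$. The positive real lemma gives $P>0$ with
\[
Pc=b,\qquad A_0P+PA_0^T\ge2\eta P .
\]
Then $(P^{-1/2}A_0P^{1/2},P^{1/2}c)$ is an admissible model of $C$ with $n$ variables.

\emph{Reduction to $n$ variables.} Let $(A,E)$ be an admissible model with more than $n$ variables. Then some proper subspace containing $\Ran E$ is invariant under $A$ or under $A^T$. In an adapted orthonormal basis, $A$ is block triangular and $E$ has only an upper block $E_1$. The pair $(A_1,E_1)$ is a smaller admissible model of $C$.

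By Lemma~\ref{lemBasic}(ii), $\sigma(A_1)\le\sigma(A)$. Equality holds only if $A=A_1\oplus A_2$ with $A_2$ symmetric, and then the second block is independent, unobserved and at equilibrium. After finitely many such steps we reach a model with $n$ variables.

\emph{Existence.} All models with $n$ variables have the same characteristic polynomial and satisfy $E^TE=C(0)$. By Lemma~\ref{lemBasic}(v), the set
\[
\mathcal K(\bar\sigma)=\{\text{admissible models of $C$ with $n$ variables and }\sigma\le\bar\sigma\}
\]
is compact. The function $\sigma$ is continuous on it and so attains a minimum. By the reduction step, this is the minimum over all dimensions. This proves (a).

\emph{Uniqueness.} Let $(A,E)$ and $(\tilde A,\tilde E)$ be admissible models with $n$ variables. There is an invertible $T$ with $\tilde A=T^{-1}AT$ and $\tilde E=T^{-1}E=T^TE$. Thus $TT^TE=E$. In the polar decomposition $T=e^HO$, this means $HE=0$, and
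\begin{equation}\label{orbit}
\tilde A=O^Te^{-H}Ae^HO,\qquad \tilde E=O^TE .
\end{equation}
If both models were minimizers and $H\ne0$, Lemma~\ref{lemConv} would give an admissible model $A_{1/2}$ with strictly smaller $\sigma$. So $H=0$, and the two models differ by an orthogonal change of variables. Together with the equality case of the reduction, this proves (b).

\emph{Range of values.} Appending an independent gyrator gives every value above $\sigma_*$. If $n>d$, start instead from the optimal model and choose a symmetric $H\ne0$ with $HE=0$. Then $f'(0)=0$ and $f''>0$. By Lemma~\ref{lemConv}, $f$ increases continuously to infinity on the positive part of its interval, whether that part is bounded or not. This proves (c).

\subsection{Proof of Theorem~\ref{thmCert}}

(a) The optimal model is connected, since it has $n$ variables. Its minimality gives $\tr(H\Gamma)=0$ for all symmetric $H$ with $HE=0$. Taking $H=\Gamma$ shows that $\Gamma=0$.

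Conversely, let $(A,E)$ be connected, with $\Gamma(A)=0$. Suppose that a proper subspace containing $\Ran E$ is invariant under $A$, and let $H$ be the orthogonal projector onto its complement. Then
\[
A_t=\begin{pmatrix}A_1&e^tA_{12}\\0&A_2\end{pmatrix}.
\]
For $t\le0$ this is a convex combination of $A$ and $A_1\oplus A_2$, so it is admissible. Since $f$ is convex and $f'(0)=0$,
\[
\sigma(A)\le\lim_{t\to-\infty}f(t)=\sigma(A_1)+\sigma(A_2).
\]
Lemma~\ref{lemBasic}(ii) forces $A_{12}=0$, which contradicts connectedness. The same argument applies to $A^T$, because $\Gamma(A^T)=-\Gamma(A)$. Hence the model has $n$ variables. Join it to the optimal model by~\eqref{orbit}. Convexity and $f'(0)=0$ give $\sigma(A)\le\sigma_*$, so $(A,E)$ is optimal.

(b) The case $n=d$ is trivial, so let $n>d$. Since $\Gamma E=0$, the flow preserves every matrix $E^TA^jE$, and hence $C$. By~\eqref{deriv},
\[
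d\sigma/d\tau=-\|\Gamma\|_F^2 .
\]
The solution therefore stays in the compact set $\mathcal K=\mathcal K(\sigma(A(0)))$ and exists for all $\tau\ge0$.

By compactness, there is $\kappa>0$ such that $f''(0)\ge\kappa\|H\|_F^2$ for every model in $\mathcal K$ and every symmetric $H$ with $HE=0$. By convexity, the curve joining a model in $\mathcal K$ to the optimal one stays in $\mathcal K$. Taylor's formula along this curve gives
\[
\sigma_*\ge\sigma(A)-\tr(H\Gamma)+\frac\kappa2\|H\|_F^2\ge\sigma(A)-\frac{\|\Gamma\|_F^2}{2\kappa}.
\]
Thus $d\sigma/d\tau\le-2\kappa(\sigma-\sigma_*)$, which proves (b).

\section{Approximate data}
\label{appStab}

\subsection{Proof of Theorem~\ref{thmStab}}

It suffices to consider admissible models $(A_k,E_k)$ with $\sigma_k\le\bar\sigma<\infty$, and to produce an admissible model of $C$ with $\sigma\le\bar\sigma$. Let $N_k$ be their dimensions, and let $(A_0,b,c)$ be a minimal triple for $C$.

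\emph{Step 1: convergence at all times.} For a complex unit vector $v$, write $v^*A_kv=\alpha+i\beta$. The Cauchy--Schwarz inequality gives
\[
\beta^2\le(v^*D_kv)\,(v^*Q_k^TD_k^{-1}Q_kv)\le\alpha\bar\sigma .
\]
For $z=t+iu$ with $t>0$, it follows that $\operatorname{Re}(z\,v^*A_kv)\ge-\bar\sigma u^2/(4t)$. Therefore
\[
\|e^{-zA_k}\|\le e^{\bar\sigma u^2/(4t)} .
\]
The norms $\|E_k\|^2=\|C_k(0)\|$ are bounded. So the holomorphic functions $E_k^Te^{-zA_k}E_k$ are locally uniformly bounded in $\operatorname{Re}z>0$. By Vitali's theorem, $C_k(t)\to C(t)$ for every $t\ge0$, and the convergence is bounded.

\emph{Step 2: bounded drifts.} Fix $h>0$. Put $R_k=(I+hA_k)^{-1}$, which is a contraction, and
\[
A_k^h=A_kR_k=\frac{I-R_k}{h}=R_k^T\big(A_k+hA_k^TA_k\big)R_k .
\]
Then $\|A_k^h\|\le2/h$. By Lemma~\ref{lemBasic}(iii),
\begin{equation}\label{compress}
\Sigma(V^TA_k^hV)\le\bar\sigma\qquad\text{whenever }\|V\|\le1 .
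\end{equation}
For $j\ge1$ we have $R_k^j=\int_0^\infty t^{j-1}e^{-t}e^{-htA_k}\,dt/(j-1)!$. Dominated convergence then gives
\begin{equation}\label{moments}
E_k^T(A_k^h)^jE_k\to c^T(A_0^h)^jb\qquad(j\ge0),
\end{equation}
where $A_0^h=A_0(I+hA_0)^{-1}$. The triple $(A_0^h,b,c)$ is minimal, because $A_0$ is a polynomial in $A_0^h$.

\emph{Step 3: a limit in Hilbert space.} Choose inductively an orthonormal basis $u_1,u_2,\dots$ of $\R^{N_k}$ such that
\[
\Ran E_k\subset\operatorname{span}(u_1,\dots,u_d),\qquad
A_k^hu_j\in\operatorname{span}(u_1,\dots,u_{j+d}).
\]
Use this basis to embed $\R^{N_k}$ in $\ell^2$, extending all matrices by zero. Along a diagonal subsequence every matrix entry converges. Each column is supported in a fixed finite set, and the operator norms are bounded. Hence $A_k^h$ converges strongly to a bounded operator $\mathcal A$, and $E_k\to\mathcal E$. Powers also converge strongly, so $\mathcal E^T\mathcal A^j\mathcal E$ equals the right side of~\eqref{moments}.

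\emph{Step 4: return to dimension $n$.} Let $\mathcal R$ be the closed span of the columns of all the $\mathcal A^j\mathcal E$. Let $\mathcal N\subset\mathcal R$ be the kernel of the map
\[
v\mapsto(\mathcal E^T\mathcal A^jv)_{j\ge0},\qquad v\in\mathcal R .
\]
Both subspaces are invariant under $\mathcal A$. The map is continuous for the product topology. It sends a dense subspace of $\mathcal R$ onto the column space of the Hankel matrix, which has dimension $n$ and is therefore closed. Hence $\mathcal R\ominus\mathcal N$ has dimension $n$. It contains $\Ran\mathcal E$, because $\mathcal N\subset\ker\mathcal E^T$.

Let $V$ be an isometry from $\R^n$ onto $\mathcal R\ominus\mathcal N$, and put $\hat A_h=V^T\mathcal AV$ and $\hat E_h=V^T\mathcal E$. The matrix $\hat A_h$ represents the map induced by $\mathcal A$ on $\mathcal R/\mathcal N$. Therefore
\[
\hat E_h^T\hat A_h^j\hat E_h=c^T(A_0^h)^jb\qquad(j\ge0).
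\]
By minimality, $\hat A_h$ is similar to $A_0^h$, and so it is invertible. It is also the limit of the matrices in~\eqref{compress}, with $V$ truncated to its first $N_k$ rows. By Lemma~\ref{lemBasic}(iv), $\hat A_h$ is admissible and $\sigma(\hat A_h)\le\bar\sigma$.

\emph{Step 5: the limit $h\to0$.} We have $A_0^h\to A_0$ and $\hat E_h^T\hat E_h=C(0)$. By Lemma~\ref{lemBasic}(v), a subsequence of $(\hat A_h,\hat E_h)$ converges to an admissible pair $(\hat A,\hat E)$ with $\sigma\le\bar\sigma$. This pair satisfies $\hat E^T\hat A^j\hat E=c^TA_0^jb$ for all $j$, so it is a model of $C$. The theorem follows.

\subsection{Proof of Corollary~\ref{corStat}}

If a true variance $v$ is nonzero, $\hat v/v$ has the law of $\chi^2_m/m$. If $v=0$, then $\hat v=0$. For $0<\eta<1$ one has $\Pr(|\chi_m^2/m-1|>\eta)\le2e^{-m\eta^2/8}$~\cite{Wainwright}. A union bound over the $2d^2m$ variables shows that, with the stated probability, every overdamped model of the true $C$ is accepted. On this event $\hat\sigma_m\le\sigma_*(C)$.

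By the Borel--Cantelli lemma, this event occurs almost surely for all large $m$. Along any sequence of accepted models, each tested variance then converges to its true value. By polarization, the correlation functions converge to $C(t_l)$ for every $l$. Theorem~\ref{thmStab} gives $\liminf\hat\sigma_m\ge\sigma_*(C)$.

\section{Explicit solutions}
\label{appExplicit}

We prove Proposition~\ref{propExp}. Let $(A,E)$ be the optimal model. Since $C=C^T$, the pair $(A^T,E)$ is a model of $C$ with the same $\sigma$. By uniqueness, there is an orthogonal matrix $J$ with $A^T=J^TAJ$ and $JE=E$.

Transposing shows that $J^2$ commutes with $A$. It therefore fixes every $A^jE$, and so $J^2=I$. In an eigenbasis of $J$ we obtain~\eqref{Jform}. Moreover,
\begin{equation}\label{hankel}
C(t+t')=(e^{-tA}E)^TJ\,(e^{-t'A}E).
\end{equation}
The columns of the matrices $e^{-tA}E$ span $\R^n$, so $J$ has signature $(n_+,n_-)$. If $n_-=0$, then $A$ is symmetric and $\sigma_*=0$. If $\sigma_*=0$, then $A$ is symmetric, the kernel $C(t+t')$ is positive semidefinite, and $n_-=0$.

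(a) Both sides of~\eqref{closed} are invariant under linear changes of $y$. We may thus assume $C(0)=I$ and $E_+=I$. From~\eqref{Jform},
\[
\dot C(0)=-D_+,\qquad \ddot C(0)=D_+^2-KK^T,\qquad
\Big(\int_0^\infty C\,dt\Big)^{-1}=D_++KD_-^{-1}K^T .
\]
The right side of~\eqref{closed} is therefore $\tr(KD_-^{-1}K^T)+\tr(K^TD_+^{-1}K)$. This equals $\sigma(A)$ by Lemma~\ref{lemBasic}(i).

(b) Since $JBJ=B^T$, the matrix $M$ is block diagonal and $B_a$ is block off-diagonal. Diagonalize the two blocks of $M$, with eigenvalues $m_i$ and $m_j'$. The symmetric matrix $[M^2,B_a]$ is then block off-diagonal, and its upper block has entries $(m_i^2-m_j'^2)Y_{ij}$. The equation $\Gamma=0$ says that every column of this block is proportional to $e$. This is~\eqref{cauchy}, and~\eqref{key} gives the value of $\sigma_*$.

Conversely, the model~\eqref{cauchy} is admissible and satisfies $\Gamma=0$. A subspace invariant under $A$ and $A^T$ is invariant under $M$. Since $M$ has simple eigenvalues, the subspace is spanned by coordinate vectors. If it contains $E$, it contains the first $n_+$ of them. It then contains the others as well, because $Y_{ij}\ne0$. So the model is connected, and Theorem~\ref{thmCert}(a) applies.

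(c) Put $\Delta=\diag(\lambda_i,\mu_j)$, $J=\diag(I_{n_+},-I_{n_-})$ and $v=(\sqrt{a_i},\sqrt{\epsilon b_j})^T$. Then $C(t)=v^TJe^{-t\Delta}v$ is a minimal representation. For a real $n_+\times n_-$ matrix $U$, define
\[
H_U=\begin{pmatrix}0&U\\U^T&0\end{pmatrix},\qquad
A_U=e^{-H_U}\Delta e^{H_U},\qquad E_U=e^{-H_U}v .
\]
Since $JH_U=-H_UJ$, the pair $(A_U,E_U)$ reproduces $C$ whenever $JE_U=E_U$. Written out, this condition is
\begin{equation}\label{constraint}
\sum_i\sqrt{a_i}\,Z_{ij}=\sqrt{\epsilon b_j}\quad\text{for all }j,\qquad
Z=U\,\frac{\tanh\sqrt{U^TU}}{\sqrt{U^TU}}=U+O(\|U\|^3).
\end{equation}
The map $U\mapsto Z$ is a diffeomorphism near the origin.

The optimal model has this form. Indeed, minimality gives an invertible $T$ with $A=T^{-1}\Delta T$ and $E=T^{-1}v$. Comparing~\eqref{hankel} with $C(t+t')=(e^{-t\Delta}v)^TJ(e^{-t'\Delta}v)$ gives $T^TJT=J$. The polar decomposition of such a matrix is $T=e^{H_U}O$, with $O$ orthogonal and commuting with $J$. Hence $\sigma_*$ is the minimum of $\sigma(A_U)$ over admissible $A_U$ subject to~\eqref{constraint}.

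The function $\sigma(A_U)$ does not depend on $\epsilon$. It is smooth near $U=0$, and it is even because $A_{-U}=JA_UJ$. Using $A_U=\Delta+[\Delta,H_U]+O(\|U\|^2)$, we find
\[
\sigma(A_U)=\sum_{i,j}\rho_{ij}U_{ij}^2+O(\|U\|^4),\qquad
\rho_{ij}=(\lambda_i-\mu_j)^2\Big(\frac1{\lambda_i}+\frac1{\mu_j}\Big)>0 .
\]
By Lemma~\ref{lemConv}, $\sigma(A_U)$ is nondecreasing along rays from the origin. The constraint~\eqref{constraint} has solutions of size $O(\sqrt\epsilon)$, which are admissible and have $\sigma=O(\epsilon)$. It follows that the minimizer also has size $O(\sqrt\epsilon)$. Up to an error $O(\epsilon^2)$, we may therefore minimize $\sum\rho_{ij}Z_{ij}^2$ under the linear constraints in~\eqref{constraint}. By the Cauchy--Schwarz inequality, column $j$ contributes $\epsilon b_j/\sum_i(a_i/\rho_{ij})$. This proves~\eqref{weak}.

\end{document}
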